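\documentclass[10pt,aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Quantum Learning from Many Sources at Every Tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tilted risk interpolates between the best, the average and the worst of several losses. For quantum data, the guarantee of Qiu, Pira and Rebentrost [arXiv:2508.21369] covers only tilts smaller than the target accuracy. We study arbitrary tilts across $k$ quantum sources that can be sampled on demand. The learner has a quantum memory and outputs a mixture of $m$ hypotheses. We obtain two main results, both independent of the Hilbert space dimension. First, at every risk-averse tilt, including the worst-source loss, $O((\log m+k\log^4(k/\eps))/\eps^2)$ samples give expected excess risk $\eps$. The additive sample complexity of classical multi-distribution learning therefore survives noncommuting losses, whereas applying the best known dimension-free shadow tomography to each source takes at least order $k\log^2m/\eps^2$ samples. Second, when $\log m\ge k\log^4(k/\eps)$ and $\eps\le1/(100\log k)$, we determine the sample complexity up to universal constants at every tilt. It is $\Theta(\log m/\eps^2)$ at all risk-averse tilts, and grows exponentially with a risk-seeking tilt until it reaches $\Theta(k\log m/\eps^2)$. The matching lower bounds use classical data. Our learners are information-theoretic, and we make no claim about their running time.
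\end{abstract}
\maketitle

\section{Introduction}
Training data seldom come from one place. A classifier of quantum states may have to work across several devices, noise conditions or physical regimes, and a small average error can hide a failure on one of them. Tilted risk minimization \cite{term} addresses this by replacing the average of the losses with an exponential average. A single parameter, the tilt, moves the emphasis between the easiest and the hardest part of the data.

Qiu, Pira and Rebentrost \cite{qterm} brought this objective to projector-valued hypotheses and quantum data, under the name QTERM. Their sample bound requires the tilt to be smaller in magnitude than the accuracy $\eps$, and in that range the tilted risk is within $\eps/8$ of the mean. They leave large tilts open, and caution that the cost may grow exponentially with the tilt.

We study this question when the tilt acts across sources of data, which is how Ref.~\cite{term} uses it for fairness and class imbalance. A large tilt then creates a specifically quantum difficulty. Which sources matter depends on the hypothesis being learned, so the learner must consult its data repeatedly to decide where to sample next. A classical learner does so for free. A quantum learner damages its data each time.

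We show that this damage can be controlled. For risk-averse tilts, the cost of the hypothesis class and the cost of the sources add, and the bound does not depend on the tilt. Exponential growth does occur for tilts of the other sign, already on classical data.

\subsection{Related Work on Quantum and Multi-Source Learning}
For one source, threshold search \cite{bo} and its extension to uncontrolled inputs \cite{fqr} select a nearly best hypothesis from about $\log^2m/\eps^2$ samples. Chen, O'Donnell, Pelecanos and Wright \cite[Appendix A]{copw} obtain the optimal logarithmic dependence on $m$ by an information-theoretic argument. Jeronimo, Huang and Liu \cite{jhl} and Grewal et al.\ \cite{pgst} estimate all $m$ losses from $O(\log m\log(m/\delta)/\eps^2)$ samples, with failure probability $\delta$. Ref.~\cite{qtl} studies a different tilt, taken over measurement outcomes.

These tools give two direct approaches to $k$ sources. Estimating every loss on every source costs $O(k\log m\log(mk)/\eps^2)$ samples. Reweighting the sources, and selecting a hypothesis from fresh data at each step, takes order $\log k/\eps^2$ steps and hence order $\log k\log m/\eps^4$ samples. Classically, the worst-source problem is called collaborative or multi-distribution learning \cite{bhpq}. Haghtalab, Jordan and Zhao \cite{hjz} solve it with $O((\log m+k\log k)/\eps^2)$ samples at constant confidence, and Refs.~\cite{zzcdl,peng} extend the additive rate, up to logarithms, to VC classes. We know of no earlier quantum bound of this form.

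Several of our ingredients are borrowed. We use the minimax reduction of Refs.~\cite{hw,copw,jhl,pgst} and the logarithmic pretty good measurement \cite{bt}, which is also central to Refs.~\cite{jhl,pgst}. Lemma~\ref{lem:gain} is a form of the recoverability inequality of Ref.~\cite{sbt}, and Lemma~\ref{lem:bit} follows from Lindblad's entropy inequality \cite{lindblad}. Sources are chosen by a variant of Exp3 \cite{exp3}, in the role that a bandit algorithm plays in Ref.~\cite{hjz}. Charging errors to information gain, and replacing a target by a less informative one, are familiar from Thompson sampling \cite{rvr,dvr}. The main new steps are Propositions~\ref{prop:sample} and~\ref{prop:half}.

\subsection{Problem Setup and Desiderata}
There are $k\ge2$ sources and $m\ge2$ hypotheses. On request, source $g$ supplies one copy of an unknown finite-dimensional state $\rho_g$. Hypothesis $c$ has known loss observables $0\le L_{g,c}\le\id$, which need not commute. A \emph{mixture} is a probability vector $q$ on the hypotheses. We write
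\[
\ell_g(c)=\tr[\rho_gL_{g,c}],\qquad \ell_g(q)=\sum_cq_c\,\ell_g(c),\qquad \ell(q)=(\ell_1(q),\dots,\ell_k(q)).
\]
The goal is to output a classical description of a mixture that nearly minimizes $F_\gamma(\ell(q))$, where
\begin{equation}\label{eq:tilt}
F_\gamma(x)=\frac1\gamma\log\Big(\frac1k\sum_{g=1}^ke^{\gamma x_g}\Big).
\end{equation}
Logarithms are natural, $F_0$ is the mean and $F_\infty$ is the maximum. We call $\gamma\ge0$ \emph{risk-averse} and $\gamma<0$ \emph{risk-seeking}. Mixtures are needed for additive rates even classically \cite{zzcdl}.

With $L_{g,c}=\id-\Pi_g^{(c)}$, Eq.~\eqref{eq:tilt} is the objective of Ref.~\cite{qterm} with the sign of $\gamma$ reversed. The access model differs: we may return to a source, whereas that paper has one copy of each state in the sum. We do not, however, need control of the inputs. A process that emits a random input $x\sim D_g$ together with a single copy of $\rho_g(x)$ is the source
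\begin{equation}\label{eq:cq}
\rho_g=\sum_xD_g(x)\,|x\rangle\langle x|\otimes\rho_g(x),\qquad
L_{g,c}=\sum_x|x\rangle\langle x|\otimes\big(\id-\Pi^{(c)}(x)\big).
\end{equation}
Continuous inputs reduce to this case by rounding the finite list $(\Pi^{(c)}(x))_c$ to an arbitrarily fine net, since our bounds are dimension-free.

\subsection{Main Contributions}
\begin{itemize}
\item \textbf{Additive sample complexity.} Theorem~\ref{thm:main} answers the following question.

\emph{Must a quantum learner pay for its hypothesis class once per source?}

\begin{theorem}[Risk-Averse Learning, informal]
For every $\gamma\in[0,\infty]$, a learner with quantum memory and on-demand access to the sources can output a mixture of expected excess tilted risk at most $\eps\le1/2$ from
\[
O\Big(\frac{\log m+k\log^4(k/\eps)}{\eps^2}\Big)
\]
samples. The same holds for every convex function of the $k$ losses that is $1$-Lipschitz in the maximum norm.
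\end{theorem}

\item \textbf{The price of each tilt.} Corollary~\ref{cor:rate} answers the following question for large classes.

\emph{When is an exponential dependence on the tilt unavoidable?}

\begin{theorem}[Sample Complexity at Every Tilt, informal]
In the same model, let $\eps\le1/(100\log k)$ and $\log m\ge k\log^4(k/\eps)$. The optimal number of samples is $\Theta(\Psi_\gamma\log m/\eps^2)$, with universal constants, where
\begin{equation}\label{eq:psi}
\Psi_\gamma=\begin{cases}
1,&\gamma\ge-1,\\
e^{|\gamma|-1}/|\gamma|,&-1-\log k\le\gamma\le-1,\\
k\,\big(1-(\log k)/|\gamma|\big),&\gamma\le-1-\log k.
\end{cases}
\end{equation}
\end{theorem}

\item \textbf{Necessary resources.} For $\eps\le1/32$ and $\gamma\ge(\log k)/\eps$, Theorem~\ref{thm:lower} shows that every learner needs $\Omega((\log m+k)/\eps^2)$ samples, for all $m$ and $k$. In that range a learner that fixes its requests in advance needs $\Omega(k\log m/\eps^2)$, and a learner without quantum memory needs $\Omega(m/\eps^2)$.
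\end{itemize}

The first theorem rests on two ideas. While collecting data, the learner never reads out a hypothesis. It measures only occasional one-bit alarms, which tell it where to sample and destroy less information than the new samples supply. This produces a good mixture, but only implicitly, since reading one hypothesis from it may consume the memory. The second idea makes the mixture explicit. Either measuring the memory reveals half of the missing information about the target, or the implicit mixture is itself a valid target that carries half as much information.

\subsection{Outline of this Work}
Section~\ref{sec:found} fixes the model and states three tools. Section~\ref{sec:sample} constructs the sampling procedure, and Section~\ref{sec:averse} proves the additive bound. Section~\ref{sec:seeking} treats risk-seeking tilts, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:end} lists what remains open. The appendix proves the three tools and summarizes the learner.

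\section{Theoretical Foundations}\label{sec:found}
\subsection{Learning Model Formulation}
An \emph{instance} is a tuple $\theta=(\rho_1,\dots,\rho_k)$, and $\ell^\theta$ denotes its losses. A learner alternates between applying an instrument to its memory and requesting a sample from a source named by the classical outcomes so far. Finally it outputs a mixture $\hat q$.

\begin{definition}[Sample Complexity]
For a continuous $F:[0,1]^k\to\mathbb R$, let $N_F(m,k,\eps)$ be the least $N$ with the following property. In every finite dimension and for every family $(L_{g,c})$, some learner makes at most $N$ requests and satisfies
\[
\E\,F(\ell^\theta(\hat q))\le\min_qF(\ell^\theta(q))+\eps\qquad\text{for all }\theta.
\]
We write $N_\gamma$ when $F=F_\gamma$. We call $F$ \emph{admissible} if it is convex and $|F(x)-F(y)|\le\|x-y\|_\infty$.
\end{definition}

The function $F_\gamma$ is admissible for $\gamma\in[0,\infty]$ and concave for $\gamma<0$. It is enough to design learners that know a prior on the instance.

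\begin{lemma}[Minimax Reduction]\label{lem:minimax}
Fix $F$, $(L_{g,c})$, $N$ and a finite set $\mathcal Q$ of mixtures. Suppose that, for every finitely supported prior on $\theta$, some learner with at most $N$ requests and output in $\mathcal Q$ has average excess risk at most $\eps$. Then one such learner has expected excess risk at most $\eps$ on every instance.
\end{lemma}

\subsection{The Posterior Measurement}
Let $\theta$ have a finitely supported law $\pi$, and let a register $A$ be in state $\omega_\theta$. Put $\sigma=\sum_\theta\pi_\theta\omega_\theta$. The \emph{posterior measurement} has elements
\begin{equation}\label{eq:pgm}
M_\theta=\pi_\theta\int_0^\infty(\sigma+s)^{-1}\omega_\theta(\sigma+s)^{-1}\,ds.
\end{equation}
They sum to the identity on the support of $\sigma$, and we complete them arbitrarily elsewhere. If $\hat\theta$ is the outcome, cyclicity of the trace shows that
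\begin{equation}\label{eq:sym}
(\theta,\hat\theta)\ \text{and}\ (\hat\theta,\theta)\ \text{have the same law.}
\end{equation}
A \emph{label} is a finite-valued variable $X$ drawn from $\theta$ by a known random rule, independently of everything else. Applying the same rule to $\hat\theta$ gives $\hat X$, which is the outcome of the measurement with elements $\widetilde M_x=\sum_\theta\Pr[X=x\mid\theta]M_\theta$. If $\hat X$ performs worse than $X$ on new data, those data carry information about $X$.

\begin{lemma}[Information Gain]\label{lem:gain}
Let $AB$ be in state $\omega_\theta\otimes\beta_\theta$. For any positive definite operators $W_x$ on $B$,
\begin{equation}\label{eq:gain}
I(X;B\mid A)\ge\E\tr[\beta_\theta\log W_X]+1-\E\tr[\beta_\theta W_{\hat X}].
\end{equation}
In particular, for any operators $0\le P_x\le\id$ on $B$,
\begin{equation}\label{eq:gain2}
I(X;B\mid A)\ge\tfrac12\,\E\tr[\beta_\theta P_{\hat X}]-\E\tr[\beta_\theta P_X].
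\end{equation}
\end{lemma}

\subsection{The Cost of Reading One Bit}
A binary measurement can change a state drastically, but it destroys little information. Let $H_2$ denote the binary entropy.

\begin{lemma}[Information Loss]\label{lem:bit}
Let $X$ be classical. Measure a register $A$ with Kraus operators $\sqrt E$ and $\sqrt{\id-E}$, and keep the outcome $O$ and the resulting register $A'$. If the first outcome has overall probability $p$, then $I(X;A'O)\ge I(X;A)-H_2(p)$.
\end{lemma}

\section{Adaptive Sampling with a Quantum Memory}\label{sec:sample}
Throughout this section and the next, $F$ is admissible and $\theta$ has a fixed, finitely supported prior. We measure progress against a reference mixture that is allowed to depend on $\theta$.

\begin{definition}[Position]
A \emph{position} consists of a finite-valued record $Y$, held by the learner, and a known map $(\theta,y)\mapsto q(\theta,y)$ into mixtures. Let $J$ be drawn from $q(\theta,Y)$. The \emph{value} and the \emph{information} of the position are
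\[
V=\E\,F\big(\ell^\theta(q(\theta,Y))\big),\qquad \mathcal I=I(J;\theta\mid Y).
\]
\end{definition}

Consider a position with $\mathcal I\le\kappa$, and let $\eta=2^{-h}$ for an integer $h\ge1$. We use the label $X=(J,a)$, where $a$ is the vector $\ell^\theta(J)$ rounded down to multiples of $\eta$. Then
\begin{equation}\label{eq:budget}
I(X;\theta\mid Y)\le\kappa+k\log(1+1/\eta)\le\Lambda:=\lceil\kappa+k\log(k/\eta)\rceil .
\end{equation}

The procedure below runs for $T$ rounds. After round $t$ the learner holds a classical transcript $Z_t$, extending $Z_0=Y$, and a quantum memory $A_t$, with $A_0$ trivial. Given $Z_{t-1}$, the posterior of $\theta$ and the conditional states of $A_{t-1}$ define a posterior measurement. Let $\hat\theta_t$ and $\hat X_t=(\hat J_t,\hat a_t)$ be the outcomes that it would give. The procedure does not perform this measurement, and we use the law of these outcomes for only one $t$ at a time. Define
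\[
d_t(g)=\E\Big[\,\big|\ell_g^\theta(\hat J_t)-\hat a_{t,g}\big|\;\Big|\;\theta,Z_{t-1}\Big].
\]
This is the error with which the memory predicts the loss of its own hypothesis on source $g$.

\begin{proposition}[Accuracy on Every Source]\label{prop:sample}
There is a procedure using at most $72\Lambda/\eta^2$ samples such that, for a universal constant $C_0$,
\[
\E\max_g\frac1T\sum_{t=1}^Td_t(g)\le C_0\eta .
\]
\end{proposition}

\begin{proof}
Large errors must be made rarer than small ones, but they are also cheaper to detect. We therefore use scales $j=1,\dots,h$, with
\[
u_j=2^j\eta,\qquad b_j=\frac{2j}{u_j^2},\qquad s_j=\frac1{16j},\qquad T=\Lambda\sum_{j=1}^h3^j,\qquad \nu_j=\frac{\Lambda3^j}{T}.
\]
For $x=(c,a)$, consider measuring $\{L_{g,c},\id-L_{g,c}\}$ on each of $b_j$ samples from source $g$. Let $P_x^{g,j}$ be the measurement operator for the event that the frequency of the first outcome differs from $a_g$ by more than $2u_j$. By Hoeffding's inequality, this event has probability
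\begin{equation}\label{eq:test}
\text{at most }2e^{-4j}\ \text{ if }|\ell_g^\theta(c)-a_g|\le u_j,\qquad
\text{at least }\tfrac12\ \text{ if }|\ell^\theta_g(c)-a_g|>3u_j .
\end{equation}
The first case always holds for the true label $X$.

The learner keeps a weight $w^j(g)$ for each scale and source, initially $1$. Round $t$ is as follows.
\begin{enumerate}[label=(\alph*)]
\item Draw a scale $j=j_t$ from $\nu$. Draw a source $g=g_t$ with probability
\[
r^j(g)=\frac{w^j(g)}{2\sum_{g'}w^j(g')}+\frac1{2k}.
\]
\item Request $b_j$ samples from source $g$, forming a register $B$, and add it to the memory.
\item With probability $s_j$, measure $E=\sum_x\widetilde M_x\otimes P_x^{g,j}$ on $A_{t-1}B$ as in Lemma~\ref{lem:bit}. Here $\widetilde M_x$ comes from the posterior measurement given $Z_{t-1}$. Call the outcome $E$ an \emph{alarm}.
\item After an alarm, multiply $w^j(g)$ by $1+1/(2kr^j(g))$.
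\end{enumerate}
All choices and outcomes are appended to the transcript, and all quantum registers are kept.

Let $\mu_t(g,j)$ be the probability, given $(\theta,Z_{t-1})$, that the measurement in (c) with parameters $(g,j)$ raises an alarm. It equals $\E[\tr(\rho_g^{\otimes b_j}P^{g,j}_{\hat X_t})\mid\theta,Z_{t-1}]$. Put $p_t=\E[\mu_t(g_t,j_t)\mid Z_{t-1},g_t,j_t]$.

\smallskip\noindent\emph{Step 1: Alarms are rare on the chosen sources.}
Let $\Phi_t=I(X;A_tZ_t\mid Y)$. Then $\Phi_0=0$, and $\Phi_T\le\Lambda$ by data processing and Eq.~\eqref{eq:budget}. Given $Z_{t-1}$, the random choices of round $t$ are independent of $X$ and of the memory, so recording them does not change this quantity.

Condition on $(Z_{t-1},g_t,j_t)$ and write $j=j_t$. By Eqs.~\eqref{eq:gain2} and~\eqref{eq:test}, part (b) adds at least $p_t/2-2e^{-4j}$ to the information about $X$. By Lemma~\ref{lem:bit}, part (c) removes at most
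\[
s_jH_2(p_t)\le s_j\big(4jp_t+e^{-4j}\big)\le p_t/4+e^{-4j},
\]
where we used $H_2(p)\le\lambda p+\log(1+e^{-\lambda})$ with $\lambda=4j$. Summing over rounds,
\[
\frac14\,\E\sum_tp_t\le\Lambda+3\Lambda\sum_{j\ge1}3^je^{-4j}\le\frac54\Lambda,
\qquad\text{so}\qquad \E\sum_tp_t\le5\Lambda .
\]
The number $n_j$ of alarms at scale $j$ therefore satisfies $\E n_j\le5s_j\Lambda$.

\smallskip\noindent\emph{Step 2: Alarms would be rare on every source.}
Fix $j$. In round $t$ the weight $w^j(g)$ is multiplied by $1+\xi_t(g)$, where $0\le\xi_t(g)\le1$ and
\[
\bar\xi_t(g):=\E[\xi_t(g)\mid\theta,Z_{t-1}]=\frac{\nu_js_j}{2k}\,\mu_t(g,j).
\]
On $[0,1]$ we have $1/(1+\xi)\le1-\xi/2$. Hence $\exp(\frac12\sum_{t'\le t}\bar\xi_{t'}(g))$, divided by the weight after round $t$, is a supermartingale starting at $1$. Bounding a maximum by a sum and applying Jensen's inequality gives
\[
\E\max_g\Big[\frac12\sum_t\bar\xi_t(g)-\log w^j_{\rm final}(g)\Big]\le\log k .
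\]
Each alarm multiplies the total weight by at most $1+1/k$, so $\log w^j_{\rm final}(g)\le\log k+n_j/k$ for every $g$. It follows that
\[
\nu_js_j\,\E\max_g\sum_t\mu_t(g,j)\le8k\log k+4\,\E n_j\le8\Lambda+20s_j\Lambda .
\]
Dividing by $T\nu_js_j=\Lambda3^js_j$, we obtain
\begin{equation}\label{eq:rare}
\E\max_g\frac1T\sum_t\mu_t(g,j)\le148\,j\,3^{-j}.
\end{equation}

\smallskip\noindent\emph{Step 3: Summing the scales.}
Every $v\in[0,1]$ satisfies $v\le3u_1+\sum_{j=1}^h3u_j\,1\{v>3u_j\}$. With Eq.~\eqref{eq:test}, this gives $d_t(g)\le6\eta+\sum_j6u_j\mu_t(g,j)$. By Eq.~\eqref{eq:rare},
\[
\E\max_g\frac1T\sum_td_t(g)\le6\eta+888\,\eta\sum_{j\ge1}j(2/3)^j=O(\eta).
\]
The expected number of samples is
\[
\sum_jT\nu_jb_j\le\frac{2\Lambda}{\eta^2}\sum_{j\ge1}j(3/4)^j=\frac{24\Lambda}{\eta^2}.
\]
The number of samples is determined by $(j_1,\dots,j_T)$. By Markov's inequality, there is a scale sequence for which this number and the conditional expected error are both at most three times their means. Fix such a sequence. The scales $j_t,\dots,j_T$ are independent of $(\theta,Z_{t-1},A_{t-1})$, so fixing them changes neither the posterior measurements nor the functions $d_t$.
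\end{proof}

\section{Sample Complexity at Risk-Averse Tilts}\label{sec:averse}
Proposition~\ref{prop:sample} concerns an average over $T$ different measurements, and the learner can afford to perform only one of them. The next result shows that this is enough to make progress.

\begin{proposition}[Halving the Information]\label{prop:half}
From a position with value $V$ and information $\mathcal I\le\kappa$, the learner can use at most $72\Lambda/\eta^2$ samples to reach a position with value at most $V+(C_0+1)\eta$ and information at most $\mathcal I/2$.
\end{proposition}

\begin{proof}
We describe two moves. Both respect the sample and value bounds, and the informations of the two resulting positions sum to at most $\mathcal I$.

\smallskip\noindent\emph{(i) Measure the memory and keep the reference.}
Choose $t$ uniformly from $\{1,\dots,T\}$. Run the procedure for $t-1$ rounds and perform the posterior measurement. The new record is $(t,Z_{t-1},\hat\theta_t)$ and the reference remains $q(\theta,Y)$. The value is still $V$, and the information is
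\[
\mathcal I_1=\frac1T\sum_tI(J;\theta\mid Z_{t-1},\hat\theta_t).
\]

\smallskip\noindent\emph{(ii) Discard the memory and change the reference.}
Run all $T$ rounds and keep only the record $Z_T$. Let $q_t(\theta,Z_{t-1})$ be the conditional law of $\hat J_t$ given $(\theta,Z_{t-1})$. Take as the new reference
\[
q'(\theta,Z_T)=\frac1T\sum_tq_t(\theta,Z_{t-1}).
\]
To bound its value, define the vector
\[
v=\frac1T\sum_t\E\Big[\ell^{\hat\theta_t}\big(q(\hat\theta_t,Y)\big)\;\Big|\;\theta,Z_{t-1}\Big].
\]
Since $\hat J_t$ is drawn from $q(\hat\theta_t,Y)$, and $\hat a_t$ is within $\eta$ of $\ell^{\hat\theta_t}(\hat J_t)$ in each coordinate,
\[
\|\ell^\theta(q')-v\|_\infty\le\eta+\max_g\frac1T\sum_td_t(g).
\]
By Eq.~\eqref{eq:sym}, $(\hat\theta_t,Y)$ has the same law as $(\theta,Y)$. Convexity therefore gives $\E F(v)\le V$. The Lipschitz property and Proposition~\ref{prop:sample} bound the new value by $V+(C_0+1)\eta$.

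The new information $\mathcal I_2$ is at most $\E\,\KL(q'\|r)$ for any distribution $r$ that depends only on $Z_T$. Take $r=\frac1T\sum_t\E[q_t\mid Z_{t-1}]$. Joint convexity of relative entropy gives
\[
\mathcal I_2\le\frac1T\sum_tI(\hat J_t;\theta\mid Z_{t-1})=\frac1T\sum_tI(J;\hat\theta_t\mid Z_{t-1}).
\]
The equality is Eq.~\eqref{eq:sym}: given $Z_{t-1}$, the pairs $(\hat J_t,\theta)$ and $(J,\hat\theta_t)$ have the same law.

\smallskip\noindent\emph{Comparison.}
Given $(\theta,Y)$, the variable $J$ is independent of $(Z_{t-1},\hat\theta_t)$. By the chain rule,
\[
I(J;\hat\theta_t\mid Z_{t-1})+I(J;\theta\mid Z_{t-1},\hat\theta_t)=I(J;\theta\mid Z_{t-1})\le I(J;\theta\mid Y).
\]
Thus $\mathcal I_1+\mathcal I_2\le\mathcal I$. Both numbers are determined by the known joint law of $(\theta,Y)$ and the reference map, so the learner can choose the better move in advance.
\end{proof}

\begin{theorem}[Additive Sample Complexity]\label{thm:main}
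There is a universal constant $C$ such that, for all $m,k\ge2$, all $0<\eps\le1/2$ and every admissible $F$,
\[
N_F(m,k,\eps)\le C\,\frac{\log m+k\log^4(k/\eps)}{\eps^2}.
\]
In particular, this bounds $N_\gamma(m,k,\eps)$ for every $\gamma\in[0,\infty]$.
\end{theorem}

\begin{proof}
Fix a finitely supported prior and write $\lambda=\log(k/\eps)\ge1$. Start with an empty record and let $q(\theta)$ be an optimal mixture for $\theta$. This position has value $V_0=\E\min_qF(\ell^\theta(q))$ and information at most $\log m$. We apply Proposition~\ref{prop:half} repeatedly, always rounding the accuracy down to a power of two.

\smallskip\noindent\emph{Step 1: Reducing the information to $k\lambda$.}
For $i=0,1,\dots$, as long as $\kappa_i=2^{-i}\log m$ exceeds $k\lambda$, use accuracy $\eps2^{-i/4}$. Stage $i$ starts with information at most $\kappa_i$ and has $\Lambda=O((i+1)\kappa_i)$. It costs
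\[
O\big((i+1)2^{-i/2}\log m/\eps^2\big)
\]
samples. Together these stages use $O(\log m/\eps^2)$ samples and raise the value by $O(\eps)$.

\smallskip\noindent\emph{Step 2: Reducing it to $\eps^2$.}
Run $R=\lceil\log_2(k\lambda/\eps^2)\rceil=O(\lambda)$ further stages with accuracy $\eps/R$. Each has $\Lambda=O(k\lambda)$. Together they use $O(R^3k\lambda/\eps^2)=O(k\lambda^4/\eps^2)$ samples and raise the value by $O(\eps)$.

\smallskip\noindent\emph{Step 3: Output.}
At the final position, output $\hat q=\E[q(\theta,Y)\mid Y]$, which depends only on the record. By Pinsker's and Jensen's inequalities, its expected total variation distance from $q(\theta,Y)$ is at most $\sqrt{\mathcal I/2}\le\eps$. This distance bounds the change in every $\ell_g^\theta$, so $\E F(\ell^\theta(\hat q))\le V_0+O(\eps)$.

Round $\hat q$ to a fixed finite $\eps$-net in total variation. Neither the net nor the sample bound depends on the prior, so Lemma~\ref{lem:minimax} applies. Rescaling $\eps$ by a universal constant completes the proof.
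\end{proof}

\begin{remark}
For failure probability $\delta$, run the learner $O(\log(2/\delta))$ times with accuracy $\eps/4$, estimate each output's $k$ losses to accuracy $\eps/4$, and keep the best. An infinite class may be replaced by any known $\eps$-net of its loss observables in operator norm. For circuits with a fixed layout of $G$ trainable two-qubit gates, this gives $\log m=O(G\log(G/\eps))$.
\end{remark}

\section{Sample Complexity at Risk-Seeking Tilts}\label{sec:seeking}
For $\gamma<0$, the factor in Eq.~\eqref{eq:psi} can be written as
\begin{equation}\label{eq:psimax}
\Psi_\gamma=\max_{0\le p\le1}\;p\,\min\{k,e^{|\gamma|(1-p)}\}.
\end{equation}
Indeed, $pe^{|\gamma|(1-p)}$ increases up to $p=1/|\gamma|$ and then decreases, and the minimum equals $k$ exactly when $p\le1-(\log k)/|\gamma|$. Put $K=\min\{k,e^{|\gamma|}\}$. Taking $p=1/(2\log k)$ if $|\gamma|\le2\log k$, and $p=1/2$ otherwise, shows that
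\begin{equation}\label{eq:K}
K\le6\,\Psi_\gamma\log k .
\end{equation}

\begin{theorem}[Risk-Seeking Upper Bound]\label{thm:seeking}
For $\gamma<0$ and $0<\eps\le1/(6\log k)$,
\[
N_\gamma(m,k,\eps)\le\big\lceil8\Psi_\gamma(\log m+3k)/\eps^2\big\rceil .
\]
\end{theorem}

\begin{proof}
Fix a finitely supported prior, and let $u$ be the uniform distribution on sources. The Gibbs variational formula reads
\begin{equation}\label{eq:gibbs}
F_\gamma(x)=\min_w\Big[\sum_gw_gx_g+\frac{\KL(w\|u)}{|\gamma|}\Big],
\end{equation}
where $w$ ranges over distributions and the minimizer is $w_g\propto e^{\gamma x_g}$. Since $F_\gamma$ is concave, some single hypothesis $J=J(\theta)$ is optimal. Let $w(\theta)$ be the minimizer at $x=\ell^\theta(J)$, and put $v_g=kw_g(\theta)$. Then $v_g\le\min\{k,e^{|\gamma|(1-\ell^\theta_g(J))}\}$. Hence $v_g\le K$, and $v_g\ell_g^\theta(J)\le\Psi_\gamma$ by Eq.~\eqref{eq:psimax}.

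Round each $v_g$ at random to a neighboring integer $\tilde v_g$, preserving its mean, and use the label $X=(J,\tilde v)$. Since $\sum_g\tilde v_g\le2k$, the label takes at most $m\binom{3k}{k}$ values. Thus $H(X)\le\log m+3k$.

One request to a uniformly random source produces the state $\beta_\theta=\frac1k\sum_g|g\rangle\langle g|\otimes\rho_g$. Define $Q_X=\sum_g\tilde v_g|g\rangle\langle g|\otimes L_{g,J}$. Then $0\le Q_X\le2K\id$ and
\[
\E\tr[\beta_\theta Q_X^2]\le\E\,\frac1k\sum_gv_g(v_g+1)\ell_g^\theta(J)\le\Psi_\gamma+1\le2\Psi_\gamma .
\]
Let $n$ be the claimed sample bound. By the chain rule, there is a $t<n$ such that $t$ copies $A$ of $\beta_\theta$ and one further copy $B$ satisfy $I(X;B\mid A)\le\eps^2/(8\Psi_\gamma)$. Apply the posterior measurement to $A$ and output $J(\hat\theta)$.

Set $s=\eps/(4\Psi_\gamma)$ and $W_x=\id-sQ_x$. By Eq.~\eqref{eq:K}, $\|sQ_x\|\le1/2$, so $\log W_x\ge-sQ_x-s^2Q_x^2$. Equation~\eqref{eq:gain} now gives
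\[
\E\tr[\beta_\theta Q_{\hat X}]-\E\tr[\beta_\theta Q_X]\le2s\Psi_\gamma+I(X;B\mid A)/s\le\eps .
\]
Use $w(\hat\theta)$ in Eq.~\eqref{eq:gibbs}. Since $\hat\theta$ has the law of $\theta$,
\[
\E F_\gamma\big(\ell^\theta(J(\hat\theta))\big)\le\E\tr[\beta_\theta Q_{\hat X}]+\frac{\E\,\KL(w(\theta)\|u)}{|\gamma|}\le\E F_\gamma\big(\ell^\theta(J(\theta))\big)+\eps .
\]
Lemma~\ref{lem:minimax} removes the prior.
\end{proof}

\section{Lower Bounds and the Rate at Every Tilt}\label{sec:lower}
Most of our lower bounds use classical instances. A sample is a string of independent bits, one for each hypothesis, and the loss of a hypothesis is its bit. On these diagonal states, any quantum learner can be simulated by a randomized learner that sees the strings. The arguments are standard changes of measure.

\begin{lemma}[Finding One Biased Bit]\label{lem:needle}
Let $m'\ge2$ and $0<\Delta\le p\le1/2$. There are $r$ disjoint blocks of sources. In a null instance, every sample from block $i$ contains a designated family of $m'$ bits of mean $p$. In instance $(i,c)$, bit $c$ of this family has mean $p-\Delta$ on block $i$, and nothing else changes. A learner that identifies $c$ with probability at least $3/4$ in every instance $(i,c)$ needs
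\[
N\ge\frac{r\,p\log m'}{2048\,\Delta^2}.
\]
If its requests do not depend on the data, the same bound holds when the sources outside block $i$ have arbitrary laws depending on $i$ but not on $c$.
\end{lemma}

\begin{proof}
Let $n=\lfloor p\log m'/(128\Delta^2)\rfloor$. Some block $i$ receives at most $N/r$ requests in expectation under the null. For the designated bits of its first $n$ samples, let $D_c$ be the likelihood ratio of instance $(i,c)$ to the null. Under the null, the $D_c$ are independent, with mean $1$ and variance at most
\[
(1+2\Delta^2/p)^n-1\le(m')^{1/64}-1\le m'/64 .
\]
Take $c$ uniformly at random. The law of these bits then has $\chi^2$ divergence at most $1/64$ from the null, and total variation distance at most $1/16$. By the Cauchy--Schwarz inequality, a guess $\hat c$ based on them is correct with probability at most
\[
\frac1{m'}+\frac1{m'}\sum_c\sqrt{\frac{m'}{64}\Pr\nolimits_{\rm null}[\hat c=c]}\le\frac58 .
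\]
Whether the learner makes more than $n$ requests to block $i$ is a randomized function of these bits, and so is its output when it does not. Therefore
\[
\frac34\le\frac58+\frac1{16}+\frac{N}{r(n+1)},
\]
which gives the bound. If requests are independent of the data, their law is the same in all instances. We then choose $i$ first, and use the null that agrees with $(i,c)$ outside block $i$.
\end{proof}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a universal constant $c_0>0$ such that the following hold for all $m,k\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For every tilt and $\eps\le1/16$, $N_\gamma\ge c_0\log m/\eps^2$.
\item For $\gamma<0$, $m\ge k^2$ and $\eps\le1/(100\log k)$, $N_\gamma\ge c_0\Psi_\gamma\log m/\eps^2$.
\item For $\gamma\ge(\log k)/\eps$ and $\eps\le1/32$, $N_\gamma\ge c_0k/\eps^2$. In this range, a learner whose requests do not depend on the data needs $c_0k\log m/\eps^2$ samples.
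\item For every tilt and $\eps\le1/16$, a learner that keeps only classical information between requests needs $c_0m/\eps^2$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
A learner with $\E\hat q_c\ge3/4$ identifies $c$ with probability at least $3/4$, by sampling from $\hat q$.

(i) Make all sources identical, with fair bits except for one bit $c$ of mean $1/2-4\eps$. The excess risk of $q$ is $4\eps(1-q_c)$, so $\E\hat q_c\ge3/4$. Apply Lemma~\ref{lem:needle} with one block.

(ii) Let $p^*$ attain the maximum in Eq.~\eqref{eq:psimax}. Put $R=\min\{k,e^{|\gamma|(1-p^*)}\}$, $p=p^*/2$ and $\Delta=8\eps$. By Eq.~\eqref{eq:K}, $p=\Psi_\gamma/(2R)\ge1/(12\log k)\ge\Delta$.

Form $r=\lfloor k/b\rfloor\ge R/4$ blocks of $b=\lceil k/R\rceil$ sources, and $r$ disjoint families of $m'=\lfloor m/r\rfloor\ge\lfloor\sqrt m\rfloor$ hypotheses. In the null instance, family $i$ has mean loss $p$ on block $i$, and all other losses equal $1$. A hypothesis with loss $x$ on its own block has risk
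\[
f(x)=\frac1\gamma\log\Big[\frac bke^{\gamma x}+\Big(1-\frac bk\Big)e^{\gamma}\Big].
\]
For $x\le p$ we have $(b/k)e^{|\gamma|(1-x)}\ge1$, and hence $f'(x)\ge1/2$. In instance $(i,c)$, every hypothesis other than the biased one thus has excess risk at least $4\eps$. By concavity, a mixture has excess risk at least $4\eps(1-q_c)$, so $\E\hat q_c\ge3/4$. Lemma~\ref{lem:needle} applies, with $rp\ge\Psi_\gamma/8$.

(iii) Here $\max_gx_g-\eps\le F_\gamma(x)\le\max_gx_g$. Put $\Delta=8\eps\le1/4$.

For the first claim use two hypotheses, duplicating one of them if $m>2$. All bits are fair in the null instance. Choose a source $g$ with at most $N/k$ expected requests under the null, and a hypothesis $c$ with $\E_{\rm null}\hat q_c\ge1/2$. Raise the mean of bit $c$ on source $g$ to $1/2+\Delta$. The excess risk of $q$ is now at least $\Delta q_c-\eps$, which forces $\E\hat q_c\le1/4$. The two laws of the interaction are therefore at total variation distance at least $1/4$. By the chain rule, the relative entropy of the null law to the other is at most
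\[
-\frac{N}{2k}\log(1-4\Delta^2)\le\frac{4\Delta^2N}{k}.
\]
Pinsker's inequality gives $N\ge k/(32\Delta^2)$.

For the second claim, let source $g$ have fair bits except for bit $c$, of mean $1/2-\Delta$. Let all losses on the other sources be zero. The excess risk is at least $\Delta(1-q_c)-\eps$, so $\E\hat q_c\ge3/4$. Apply the last statement of Lemma~\ref{lem:needle} with $r=k$.

(iv) We follow the likelihood-ratio method of Ref.~\cite{cchl}. Let $\Gamma_1,\dots,\Gamma_m$ be anticommuting Hermitian unitaries on $\mathbb C^d$, and put $L_{g,c}=(\id-\Gamma_c)/2$. In instance $c$ every source emits $(\id+8\eps\Gamma_c)/d$, and in the null it emits $\id/d$. As in (i), $\E\hat q_c\ge3/4$ in instance $c$.

An outcome with measurement operator $M$ has likelihood ratio $1+8\eps v_c$, where $v_c=\tr[M\Gamma_c]/\tr M$ has mean zero under the null. Anticommutation gives $\sum_cv_c^2\le1$. Let $\mathbb P_0$ and $\mathbb P_c$ be the laws of the transcript under the null and in instance $c$. The chain rule and the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$ give $\sum_c\KL(\mathbb P_0\|\mathbb P_c)\le64\eps^2N$. Averaging Pinsker's inequality over $c$,
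\[
\frac34\le\frac1m+\sqrt{\frac{32\eps^2N}{m}},
\]
so $N\ge m/(512\eps^2)$.
\end{proof}

\begin{corollary}[Sample Complexity at Every Tilt]\label{cor:rate}
If $0<\eps\le1/(100\log k)$ and $\log m\ge k\log^4(k/\eps)$, then for every $\gamma\in(-\infty,\infty]$,
\[
N_\gamma(m,k,\eps)=\Theta\Big(\Psi_\gamma\,\frac{\log m}{\eps^2}\Big),
\]
with universal constants. The same formula holds if the states and observables are required to be diagonal.
\end{corollary}

\begin{proof}
For $\gamma\ge0$, combine Theorems~\ref{thm:main} and~\ref{thm:lower}(i). For $\gamma<0$, combine Theorems~\ref{thm:seeking} and~\ref{thm:lower}(ii). Both lower bounds use diagonal instances.
\end{proof}

\section{Concluding Thoughts and Open Directions}\label{sec:end}
In the range of Corollary~\ref{cor:rate}, noncommuting losses cost at most a constant factor over classical ones at every tilt. In the same range, protecting the worst source takes only a constant factor more samples than minimizing the average. The exponential dependence anticipated in Ref.~\cite{qterm} occurs, in our model, only when the tilt favors the easiest sources.

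Three questions remain. First, when $k$ is large compared with $\log m$, our lower bounds match Theorem~\ref{thm:main} only up to the factor $\log^4(k/\eps)$, and only for $\gamma\ge(\log k)/\eps$. We do not know how the cost of the sources decreases at smaller tilts. Second, our learners rely on the minimax theorem and on large collective measurements, and it is open whether natural classes admit efficient versions. Third, repeated access to each source is essential to our proofs. They say nothing about large tilts across individual states that are each seen only once.

\section{Appendix}
\subsection{Lemmas and Propositions}
\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Pad the learner so that it makes exactly $N$ requests $g_1,\dots,g_N$, and write $g_{N+1}\in\mathcal Q$ for its output. The probability of a prefix $(g_1,\dots,g_t)$ has the form $\tr[S_{g_1\dots g_t}\,\rho_{g_1}\otimes\dots\otimes\rho_{g_{t-1}}]$. The operators $S_{g_1\dots g_t}\ge0$ act on $t-1$ samples and satisfy
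\[
\sum_{g_1}S_{g_1}=1,\qquad\sum_{g_{t+1}}S_{g_1\dots g_{t+1}}=S_{g_1\dots g_t}\otimes\id .
\]
Conversely, every such family is realized by the Kraus operators $S_{g_1\dots g_{t+1}}^{1/2}(S_{g_1\dots g_t}^{-1/2}\otimes\id)$, with inverses taken on supports. These families form a compact convex set. On it, the expected excess risk of each instance is affine and continuous.

For any finite set of instances, the minimax theorem gives one learner with excess risk at most $\eps$ on all of them. The learners that succeed on a given instance form a closed set, so compactness gives one that succeeds on every instance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Restrict $A$ to the support of $\sigma$. Put
\[
\sigma_x^{AB}=\sum_\theta\pi_\theta\Pr[X=x\mid\theta]\,\omega_\theta\otimes\beta_\theta,\qquad
\sigma^{AB}=\sum_x\sigma_x^{AB},\qquad \tau=\sum_x\sigma_x^A\otimes W_x .
\]
The relative entropy $D(P\|Q)=\tr[P(\log P-\log Q)]$ is jointly convex and homogeneous, so
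\[
\sum_xD(\sigma_x^{AB}\|\sigma_x^A\otimes W_x)\ge D(\sigma^{AB}\|\tau).
\]
With $S$ the von Neumann entropy, the left side equals $-S(B|AX)-\E\tr[\beta_\theta\log W_X]$. The right side equals $-S(B|A)-\tr[\sigma^{AB}(\log\tau-\log\sigma\otimes\id)]$.

The logarithm is operator concave, so it lies below its tangent at $\sigma\otimes\id$:
\[
\log\tau-\log\sigma\otimes\id\le\int_0^\infty(\sigma\otimes\id+s)^{-1}(\tau-\sigma\otimes\id)(\sigma\otimes\id+s)^{-1}ds=\sum_x\widetilde M_x\otimes W_x-\id .
\]
The expectation of the last operator in $\sigma^{AB}$ is $\E\tr[\beta_\theta W_{\hat X}]-1$. This proves Eq.~\eqref{eq:gain}. For Eq.~\eqref{eq:gain2}, take $W_x=\id-P_x/2$ and use $\log(\id-P_x/2)\ge-P_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bit}]
The measurement is an isometry, which preserves mutual information, followed by a dephasing $\mathcal D(\tau)=\sum_oR_o\tau R_o$ with two complementary projectors. Let $p_o=\tr[R_o\tau]$. We claim that
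\[
S(\tau)\le S(\mathcal D(\tau))\le S(\tau)+H_2(p_0).
\]
The first inequality holds because $\mathcal D$ is unital. For the second, $S(\mathcal D(\tau))=H_2(p_0)+\sum_op_oS(R_o\tau R_o/p_o)$. Each $R_o\tau R_o$ has the same spectrum as $\tau^{1/2}R_o\tau^{1/2}$, and these last operators sum to $\tau$. Concavity of entropy bounds the sum by $S(\tau)$.

Apply the first inequality to the average state, and the second to the state conditioned on each value of $X$. The mutual information drops by at most $H(O\mid X)\le H_2(p)$.
\end{proof}

\subsection{Pseudocode of the Learner}
The learner of Theorem~\ref{thm:main}, for a given prior, is as follows.
\begin{enumerate}
\item Let $Y$ be empty, and let $q(\theta,Y)$ be an optimal mixture for $\theta$.
\item For each accuracy $\eta$ in the schedule of Theorem~\ref{thm:main}:
\begin{enumerate}
\item Fix the sampling procedure of Proposition~\ref{prop:sample}. Compute $\mathcal I_1$ and $\mathcal I_2$, which requires no samples.
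\item If $\mathcal I_1\le\mathcal I_2$, stop the procedure before a uniformly random round and apply the posterior measurement. Append the round number, transcript and outcome to $Y$.
\item Otherwise, run the procedure to the end, append the transcript to $Y$, and replace the map $q$ by $q'$.
\item Discard the quantum memory.
\end{enumerate}
\item Output $\E[q(\theta,Y)\mid Y]$, rounded to the fixed net.
\end{enumerate}

\end{document}
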